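\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\pto}{\xrightarrow{p}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}

\title{On the distribution of the Bayes estimator in robust regression with proportionally many Gaussian predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear regression with $n$ observations and $p$ independent standard normal predictors, where $p/n\to\kappa\in(0,\infty)$. The error density is an unknown member of a compact regular family, which may be heavy tailed. The coefficient vector is deterministic and of bounded norm, and the empirical distribution of its rescaled coordinates has a limit. For all $\kappa$ outside a countable set, determined by that limit and the error density, we find the limiting frequentist distribution of the coordinates of the posterior mean and of the posterior marginals. The result covers every fixed exchangeable prior whose marginal likelihood is within a subexponential factor of that of an oracle. No log-concavity or low signal condition is imposed. A single Dirichlet process prior on the coefficients qualifies at every bounded coefficient vector, provided the prior on the errors has the truth in its Kullback--Leibler support. The result also covers nonparametric empirical Bayes when the rescaled coefficients are bounded. In these cases the Bayes estimator is asymptotically at least as accurate as every permutation equivariant estimator, including all symmetrically penalized M-estimators.
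\end{abstract}

\section{Introduction}
Robust regression replaces the normal likelihood by one that tolerates outlying responses. When the number of predictors $p$ is proportional to the sample size $n$, the resulting M-estimators are well understood, at least for convex losses. Each coordinate has an asymptotically normal error of order $n^{-1/2}$, and the total squared error tends to a positive constant \citep{ek13,bean13,dm16}.

\citet{nr15} argued that a Bayesian procedure is better suited to this regime. If signal and noise are comparable, the true coefficient vector $\beta^0$ has bounded norm. Most of its coordinates are then no larger than the error made in estimating them, so shrinkage should pay. They proposed a hierarchical model with a sparse normal mixture prior and an unknown error parameter, and gave a consistency theorem for it. In their simulations it outperformed M-estimators, the Lasso and ridge regression. They left the distribution of the Bayes estimator as an open problem.

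A bounded vector need not be sparse, since all its coordinates may be of order $n^{-1/2}$. The argument of Nevo and Ritov therefore raises two questions about the whole Euclidean ball. How is the Bayes estimator distributed at a fixed $\beta^0$? Is it really better there than its competitors?

We answer both questions for standard normal predictors and a correctly specified regular family of error densities, at all limits of $p/n$ except countably many phase transition points. The prior must be exchangeable and rich enough to fit the data on the exponential scale. Let $\Pi$ be the limiting empirical distribution of the numbers $\sqrt n\beta_j^0$. We show that the posterior behaves as though it knew $\Pi$ and observed each $\sqrt n\beta_j^0$ with a normal error of explicit variance. No permutation equivariant estimator has a smaller limiting loss, even if it is designed with knowledge of the error density and of the unordered true coefficients. Consistency is the special case in which $\Pi$ is a point mass.

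The constants in the limit are known from the case where the coefficients are random and i.i.d., and the statistician knows both their law and the law of the errors \citep{rp19,bkmmz19}. Outside that matched case, exact results have been proved for log-concave posteriors \citep{bcps21} and under a log-Sobolev inequality for the posterior \citep{fklls25}. The latter paper also treats the learning of a parametric prior. \citet{ss26} use a leave-one-out analysis to obtain Gaussian tilts of a fixed prior as limits of posterior marginals. For an unknown coefficient law, consistency of estimators of that law, or of its posterior, is established by \citet{mss23}, \citet{fgsw23}, \citet{fsww26} and \citet{sw26}. \citet{ld26} show that parametric empirical Bayes marginals merge with the oracle ones when $p=o(n^{2/3})$. Message passing can also be combined with parameter learning \citep{krfu14}, although its fixed point need not describe the posterior.

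The optimality statement belongs to compound decision theory \citep{robbins51}. For independent observations, hierarchical and empirical Bayes rules are known to attain the oracle risk \citep{datta91,jz09,gr09,ik26}. In regression, \citet{wwyb25} proposed a nonparametric hierarchical prior in order to mimic the permutation oracle. To our knowledge it has not been proved that a posterior does so when $p$ is proportional to $n$.

The results above do not settle the matter for the following reason. An error of size $o(1)$ in the coefficient law can change the posterior density by a factor $e^{o(n)}$. Without log-concavity, such a factor could move all the mass to another mode. Our main step is to show that the posterior mean and marginals are stable under every symmetric perturbation of this size. We apply this to a mixture of two joint laws with the same data. In one the coefficient vector is the truth, and in the other it is a draw from the statistician's posterior. Stability forces the two to have the same conditional mean.

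Section \ref{Sec:bench} gives the assumptions and a lower bound for equivariant estimators. Section \ref{Sec:bayes} describes the priors and states the main theorem. Section \ref{Sec:ex} contains examples, Section \ref{Sec:disc} discusses the scope of the results, and Section \ref{Sec:proofs} contains all proofs.

\section{A benchmark for estimators when $p/n\to\kappa$}
\label{Sec:bench}
We write $\|\cdot\|$ for the Euclidean norm, $I(\cdot\,;\cdot)$ for mutual information, $\Ent$ for Shannon entropy and $\KL$ for Kullback--Leibler divergence. The Fisher information for location of a density $g$ is $J(g)$. The $N(0,t)$ density is $\varphi_t$, with $g*\varphi_0=g$. Probability measures carry the weak topology, and $\pi(\psi)=\int\psi\,d\pi$. For $\beta\in\mathbb R^p$, $G_\beta$ is the empirical distribution of $\sqrt n\beta_1,\dots,\sqrt n\beta_p$.

The data are $D=(X,Y)$, where $X$ is an $n\times p$ matrix with rows $X_i^\top$ and
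\begin{equation}\label{Eq:model}
Y=X\beta^0+\epsilon .
\end{equation}
Dependence on $n$ is suppressed. We assume the following.
\begin{itemize}
\item[(M1)] $p/n\to\kappa\in(0,\infty)$, and the entries of $X$ are i.i.d.\ $N(0,1)$.
\item[(M2)] $\beta^0$ is deterministic, $\sup_n\|\beta^0\|<\infty$, and $G_{\beta^0}$ converges weakly to a law $\Pi$.
\item[(M3)] The errors are i.i.d., independent of $X$, with density $f=f_{\theta^0}$, and $J:=J(f)<\infty$. Here $\{f_\theta:\theta\in\Theta\}$ is a family of distinct densities, $\Theta$ is a compact metric space, and $f_\theta(t)$ is positive and jointly continuous. For some $L,a>0$ and all $\theta,t,u$, we have $f_\theta(t)\le L(1+|t|)^{-1-a}$ and
\begin{equation}\label{Eq:smooth}
f_\theta(t)^2\le e^{L(|u|+u^2)}f_\theta(t-u)f_\theta(t+u).
\end{equation}
\end{itemize}
Every bounded sequence $\beta^0$ satisfies (M2) along a subsequence, and $\Pi$ has a finite second moment. The second moments need not converge. Thus a few large coefficients may carry part or all of the signal.

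Assumption (M3) covers the normal, Laplace, logistic and Student families, including the Cauchy, with parameters in compact sets. By the Cauchy--Schwarz inequality, \eqref{Eq:smooth} is preserved under mixing. Hence $\Theta$ may be infinite dimensional. One example is the set of all normal scale mixtures with scales in a compact subinterval of $(0,\infty)$.

The limits are described by two scalar problems. Let $B\sim\Pi$ and $Z\sim N(0,1)$ be independent of each other and of $\epsilon_1$. Put $V_s=B+Z/\sqrt s$ and
\[
I_\Pi(s)=I(B;V_s),\qquad
H(t)=I(\sqrt tZ;\sqrt tZ+\epsilon_1)=\frac12\int_0^tJ(f*\varphi_u)\,du .
\]
The last equality is de Bruijn's identity. The function $H$ is concave, strictly increasing and unbounded, with $2H'(0)=J$ and $2H'(t)\le1/t$. Therefore
$H^*(s)=\sup_{t\ge0}\{H(t)-st/2\}$ is convex and finite for $s>0$, and it tends to infinity as $s\to0$. Define
\[
\Psi(s)=\kappa I_\Pi(s)+H^*(s),\qquad 0<s\le J .
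\]
This is the replica symmetric potential of \citet{bkmmz19}, written for additive errors. Our last assumption on the model excludes its phase transitions.
\begin{itemize}
\item[(M4)] $\Psi$ has a unique minimizer $\gamma$.
\end{itemize}
For given $\Pi$ and $f$, (M4) fails for at most countably many $\kappa$, and it always holds if $\Pi$ is a point mass (Section \ref{Sec:prelim}). Other local minima are allowed.

Write $V=V_\gamma$. Let $\Pi_y$ be the law of $B$ given $V=y$, and let $\hat B(y)$ be its mean:
\[
\Pi_y(db)\propto e^{-\gamma(y-b)^2/2}\,\Pi(db),\qquad \hat B(y)=\int b\,\Pi_y(db).
\]
The first equation below defines $\tau$, and the second follows from the minimality of $\gamma$:
\begin{equation}\label{Eq:fixed}
\tau=\kappa\,E\{B-\hat B(V)\}^2,\qquad \gamma=J(f*\varphi_\tau).
\end{equation}

An estimator is called \emph{equivariant} if permuting the columns of $X$ permutes its coordinates in the same way. This includes M-estimators with any loss and any symmetric penalty, with ties broken symmetrically. It also includes their cross-validated versions, after conditioning on the folds. An equivariant rule is allowed to be designed using $f$ and $\beta^0$, since equivariance already stops it from exploiting the order of the coordinates of $\beta^0$.

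\begin{proposition}\label{Prop:lower}
Assume (M1)--(M4). For every $\eta>0$ there is $c>0$ such that, for all large $n$ and every equivariant estimator $\tilde\beta$,
\[
P\bigl(\|\tilde\beta-\beta^0\|^2\le\tau-\eta\bigr)\le e^{-cn}.
\]
\end{proposition}
By a union bound, $\tau$ cannot be beaten even by choosing among $e^{o(n)}$ equivariant estimators with knowledge of their realized losses. We show next that a Bayes estimator reaches $\tau$ without knowing $\Pi$ or $f$.

\section{A Bayesian model}
\label{Sec:bayes}
For a prior $q$ on $\mathbb R^p\times\Theta$, which may depend on $n$, the marginal likelihood is
\[
m_q(D)=\int\prod_{i=1}^nf_\theta(Y_i-X_i^\top\beta)\,q(d\beta,d\theta).
\]
The \emph{oracle prior} $q^0$ sets $\theta=\theta^0$ and takes $\beta$ to be a uniformly random permutation of $\beta^0$. Its marginal likelihood is denoted by $m_0$. We make two assumptions on $q$.
\begin{itemize}
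\item[(P1)] $q$ is invariant under permutations of the coordinates of $\beta$. It is either nonrandom, or a measurable function of the data. In the second case it is unchanged by permuting the columns of $X$, and it is supported on $\|\beta\|\le R_0$ for a constant $R_0$.
\item[(P2)] For every $\eta>0$, $P(m_q\ge e^{-\eta n}m_0)\to1$.
\end{itemize}
Section \ref{Sec:ex} verifies these assumptions for priors that use no knowledge of $\beta^0$.

Let $\hat\beta$ be the posterior mean of $\beta$. It exists with probability tending to one, and we set it to zero otherwise. Let $\hat\pi_j$ be the posterior law of $\sqrt n\beta_j$. All probabilities in the theorem refer to model \eqref{Eq:model} with the fixed vector $\beta^0$.

\begin{theorem}\label{Thm:main}
Assume (M1)--(M4) and (P1)--(P2). Then the following hold.
\begin{itemize}
\item[(a)] $\|\hat\beta-\beta^0\|^2\pto\tau$. The posterior expectation of $\|\beta-\hat\beta\|^2$ also tends to $\tau$ in probability.
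\item[(b)] The empirical distribution of the triples $(\sqrt n\beta_j^0,\sqrt n\hat\beta_j,\hat\pi_j)$, $j=1,\dots,p$, converges weakly in probability to the law of $(B,\hat B(V),\Pi_V)$.
\item[(c)] Let $j=j_n$ be deterministic, with $\sqrt n\beta_j^0\to b$ for some $b$ in the support of $\Pi$. Then $(\sqrt n\hat\beta_j,\hat\pi_j)$ converges in distribution to
\[
\bigl(\hat B(b+Z/\sqrt\gamma),\ \Pi_{b+Z/\sqrt\gamma}\bigr).
\]
\item[(d)] For every sequence of equivariant estimators $\tilde\beta$,
\[
\|\tilde\beta-\beta^0\|^2=\tau+\|\tilde\beta-\hat\beta\|^2+o_p(1)\bigl(1+\|\tilde\beta-\hat\beta\|\bigr).
\]
\end{itemize}
\end{theorem}

By (d), an equivariant estimator attains the loss $\tau$ only if it asymptotically coincides with $\hat\beta$. In particular, all priors that satisfy (P1)--(P2) give asymptotically the same estimator as the oracle prior.

\begin{corollary}\label{Cor}
Under the assumptions of Theorem \ref{Thm:main}, $\|\hat\beta-\beta^0\|\pto0$ if and only if $\Pi$ is a point mass. If $\Pi$ has no atoms, the fraction of the true coefficients covered by their equal-tailed credible intervals tends in probability to the nominal level.
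\end{corollary}

\section{Examples}
\label{Sec:ex}
For a nonrandom prior, (P2) follows from a prior mass condition in the style of \citet{schwartz65}. The mass is needed only near the set of all permutations $\sigma\beta^0$ of the truth:
\begin{equation}\label{Eq:mass}
n^{-1}\log q\bigl(\min_\sigma\|\beta-\sigma\beta^0\|\le\eta\bigr)\to0\qquad\text{for every }\eta>0 .
\end{equation}

\begin{proposition}\label{Prop:ex}
Assume (M1)--(M3). In (a)--(c), let $\theta$ be independent of $\beta$ under $q$, with a fixed prior that gives positive mass to $\{\theta:\KL(f\|f_\theta)\le\eta\}$ for every $\eta>0$. Then (P1)--(P2) hold in each of the following cases.
\begin{itemize}
\item[(a)] The prior on $\beta$ is nonrandom and exchangeable, and it satisfies \eqref{Eq:mass}.
\item[(b)] Given $G$, the variables $\sqrt n\beta_j$ are i.i.d.\ with law $G$. The law $G$ is a Dirichlet process whose fixed finite base measure has a density bounded below by $ce^{-|t|/c}$ for some $c>0$.
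\item[(c)] The $\beta_j$ are i.i.d.\ with law $(\phi/p)N(0,\delta_1^2)+(1-\phi/p)N(0,\delta_2^2)$, where $1\le\phi=o(n)$, $\delta_1^2\asymp1/\phi$ and $n\delta_2^2\to0$. The vector $\beta^0$ is within $o(1)$ of a vector with $O(\phi)$ nonzero coordinates.
\item[(d)] $\max_j|\sqrt n\beta_j^0|\le M$ for a known constant $M$. Under $q$, $\theta=\hat\theta$ and the $\sqrt n\beta_j$ are i.i.d.\ with law $\hat G$. The pair $(\hat G,\hat\theta)$ maximizes the marginal likelihood over all laws on $[-M,M]$ and all $\theta\in\Theta$, and is selected measurably from the likelihood function.
\end{itemize}
\end{proposition}

Case (b) places no further restriction on $\beta^0$. So a single hierarchical model is optimal at every sequence covered by (M1)--(M4), whether the signal is sparse, dense, or a sum of the two.

Case (c) is the prior of \citet{nr15} with fixed hyperparameters. Here $\Pi$ is the point mass at zero and $\tau=0$. We obtain a version of their consistency theorem for deterministic coefficients, with $\phi=o(n)$ in place of $\phi=o(n/\log n)$ and without log-concavity of the errors.

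Case (d) is nonparametric maximum marginal likelihood. It shows that the estimated prior and error density can be plugged into the exact posterior at no first-order cost, without splitting the sample.

\section{Discussion}
\label{Sec:disc}
The equations \eqref{Eq:fixed} show how the Bayes estimator gains on M-estimators. Replacing $\hat B(V)$ by $V$ gives $\tau J(f*\varphi_\tau)=\kappa$, which is the equation of \citet{bean13} for the best M-estimator under log-concave errors. Shrinkage reduces the error of each coordinate. This in turn reduces the normal noise $\varphi_\tau$ that the other coordinates add to the errors. When $\Pi$ is a point mass that noise disappears, and $\gamma$ is the classical Fisher information.

The theorem has several limits. The design is isotropic and Gaussian. For a known covariance $\Sigma$ the result applies to $\Sigma^{1/2}\beta$, with a prior that is exchangeable in those coordinates. Phase transition points are excluded, and so are priors that miss (P2) by an exponential factor. Coefficients much larger than $n^{-1/2}$ are included in the loss statements (a) and (d), but their individual limit laws are not determined. In particular, for the sparse prior in Proposition \ref{Prop:ex}(c) the limit in Theorem \ref{Thm:main}(b) is degenerate. Finally, we analyze the exact posterior and make no claim about the time needed to sample from it.

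\section{Proofs}
\label{Sec:proofs}
Several ingredients are borrowed. The use of the information carried by one more observation follows \citet{rp19}, and the normal approximation in Lemma \ref{Lem:row} is that of \citet{df84}. Lemma \ref{Lem:orbit} is a discrete form of the adaptive interpolation of \citet{bm19}. It gives the formula of \citet{bkmmz19} for permutation priors. Revealing a few coordinates, as in Lemma \ref{Lem:stable}, goes back to \citet{montanari08}.

\subsection{Preliminaries}
\label{Sec:prelim}
The function $I_\Pi$ is concave, with continuous derivative $\frac12E\Var(B\mid V_s)$ \citep{gsv05}. Hence, for $0<s\le J$,
\[
\Psi(\gamma)\le\Psi(s)\le\kappa I_\Pi(\gamma)+(s-\gamma)\tau/2+H^*(s).
\]
Taking $s=2H'(\tau)$ gives $H^*(\gamma)+\gamma\tau/2\le H(\tau)$. The reverse inequality holds by definition, so
\begin{equation}\label{Eq:dual}
H^*(\gamma)+\gamma\tau/2=H(\tau).
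\end{equation}
Thus $\tau$ maximizes $H(t)-\gamma t/2$. Since $\gamma\le J$, this gives the second equation in \eqref{Eq:fixed}.

The minimum of $\Psi$ is concave in $\kappa$. Wherever it is differentiable, all minimizers have the same value of $I_\Pi$. If $\Pi$ is not a point mass, $I_\Pi$ is strictly increasing, so (M4) holds outside a countable set. If $\Pi$ is a point mass, the only minimizer is $J$.

Fix $R\ge1$. Fix positive densities $g_n$ that satisfy \eqref{Eq:smooth} and converge to $f$ in $L^1$. For $\|v\|\le R$, let $P_v$ be the law of one row $(x,x^\top v+\epsilon)$, where $x\sim N(0,I_p)$ and $\epsilon\sim g_n$ are independent. The first $k$ rows are denoted by $D_k$. Constants $C$ may depend on $R$, $\kappa$ and the error family. All statements below also hold along subsequences.

Let $\cV$ be the set of vectors of norm at most $R$ with coordinates in $n^{-3/4}\mathbb Z$. A coordinate has at most $M_n=2Rn^{3/4}+1$ possible values. The number $N_n$ of permutation orbits in $\cV$ therefore satisfies
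\begin{equation}\label{Eq:types}
\log N_n\le M_n\log(p+1)=o(n).
\end{equation}
Let $q^*$ choose an orbit uniformly, and then a point of that orbit uniformly. Every exchangeable law on $\cV$ is bounded by $N_nq^*$.

A sequence $Q$ of laws of $(v,D)$, with $v\in\cV$, is called a \emph{near-model} if it has the following properties.
\begin{itemize}
\item[(N1)] $Q$ is invariant under simultaneous permutation of the coordinates of $v$ and the columns of $X$.
\item[(N2)] $G_v\to\Pi$ in probability.
\item[(N3)] $Q(v,dD)\le e^{o(n)}q^*(v)P_v^n(dD)$.
\end{itemize}
A mixture of two near-models is a near-model. So is a near-model conditioned on an invariant event whose probability is bounded away from zero. By (N3) and the chain rule,
\begin{equation}\label{Eq:KL}
E\,\KL(Q_{D\mid v}\|P_v^n)=o(n).
\end{equation}
We extend a near-model to $2n$ rows by drawing $n$ more rows from $P_v$, independently of everything else given $v$. Then \eqref{Eq:KL} continues to hold for the $2n$ rows.

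Choose Lipschitz functions $\psi_1,\psi_2,\dots$ that are uniformly dense among the continuous functions vanishing at infinity and bounded by $1/12$. The metric
\[
d(\pi,\pi')=\sum_l2^{-l}|\pi(\psi_l)-\pi'(\psi_l)|
\]
induces the weak topology on probability measures. Write $b_j=\sqrt nv_j$. A \emph{$\psi$-bit} for coordinate $j$ is a Bernoulli variable $\zeta_j$ with mean $1/3+\psi(b_j)$, drawn independently of everything else given $v$. The analogous bit for $B$ is denoted by $\zeta$.

\subsection{Lemmas \ref{Lem:dens} and \ref{Lem:row}: The information in an observation}
\begin{lemma}\label{Lem:dens}
Let $\mu$ be a law on the ball of radius $R$, and let $v$ be a point of that ball. Put
\[
\imath_k=-\log\int\prod_{i\le k}\frac{g_n(Y_i-X_i^\top v')}{g_n(Y_i-X_i^\top v)}\,\mu(dv').
\]
There are $\lambda_0,C>0$, depending only on $L$ and $R$, such that under $P_v^k$,
\[
Ee^{\lambda_0|\imath_1|}\le C,\qquad \log Ee^{\lambda(\imath_k-E\imath_k)}\le Ck\lambda^2\quad(|\lambda|\le\lambda_0).
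\]
Now let $v\sim\mu$, and let $K_v$ be another conditional law for $D_k$, with $e=\int\KL(K_v\|P_v^k)\,d\mu$. The values of $I(v;D_k)$ under the two conditional laws satisfy
\begin{equation}\label{Eq:compare}
|I_K-I_P|\le e+e/\lambda+Ck\lambda\qquad(0<\lambda\le\lambda_0).
\end{equation}
\end{lemma}
\begin{proof}
We have $E\exp(-\imath_1)=1$. By \eqref{Eq:smooth},
\[
\int \frac{g_n(t)^2}{g_n(t+u)}\,dt\le \exp\{L(|u|+u^2)\}.
\]
For $0<\lambda\le1$, two applications of Jensen's inequality give
\[
E\exp(\lambda\imath_1)\le\int E\exp\{\lambda L(|U|+U^2)\}\,\mu(dv'),\qquad U\sim N(0,\|v-v'\|^2).
\]
This is bounded for small $\lambda$, because $\|v-v'\|\le2R$.

For each $i$, write $\imath_k=\imath^{(i)}+\jmath_i$, where $\imath^{(i)}$ omits row $i$. Given the other rows, $\jmath_i$ has the form of $\imath_1$ with a different $\mu$. The $i$th Doob martingale difference of $\imath_k$ is $E(\jmath_i\mid D_i)-E(\jmath_i\mid D_{i-1})$. It therefore has a uniformly bounded conditional exponential moment. This gives the second bound, after decreasing $\lambda_0$.

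Let $K_\mu$ and $P_\mu$ be the two marginal laws of $D_k$. Then
\[
I_P=E_P\imath_k,\qquad I_K=E_K\imath_k+e-\KL(K_\mu\|P_\mu),\qquad 0\le\KL(K_\mu\|P_\mu)\le e .
\]
The variational formula for $\KL$, applied for each $v$, gives $|E_K\imath_k-E_P\imath_k|\le e/\lambda+Ck\lambda$.
\end{proof}

\begin{lemma}\label{Lem:row}
Let $(v,S,D_{2n})$ have any joint law with $\|v\|\le R$. Put $\cF_k=\sigma(S,D_k)$ and $\tau_k=\operatorname{tr}\Cov(v\mid\cF_k)$. For every $\eta>0$ there are $C_\eta$ and $n_\eta$, not depending on this law, such that for $n\ge n_\eta$,
\[
\sum_{k<2n}\bigl|I(v;X_{k+1},Y_{k+1}\mid\cF_k)-EH(\tau_k)\bigr|
\le2\eta n+C_\eta\bigl\{1+E\,\KL(\mathrm{Law}(D_{2n}\mid v,S)\|P_v^{2n})\bigr\}.
\]
\end{lemma}
\begin{proof}
First consider a single row $(x,y)$ with conditional law $K_v$, where $v\sim\mu$. Define $e$ as in Lemma \ref{Lem:dens}, and put
\[
\Phi=(v,\|v\|^2),\qquad \Delta=E\|E(\Phi\mid x,y)-E\Phi\|^2,\qquad w=v-Ev .
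\]
We claim that for all large $n$,
\begin{equation}\label{Eq:onerow}
|I_K-H(E\|w\|^2)|\le\eta+C_\eta(\Delta+e).
\end{equation}
The left side is at most $C(1+e)$ by Lemma \ref{Lem:dens}. So it suffices to show that it tends to zero along any sequence with $n\to\infty$ and $\Delta+e\to0$. We may assume that $E\|w\|^2\to t$.

We may also replace $K_v$ by $P_v$. Indeed, \eqref{Eq:compare} controls the change in information. The quantity $\Delta$ is the variance of the bounded vector $\Phi$ minus its minimum mean squared error, so Pinsker's inequality controls the change in $\Delta$.

Fix $\xi\ne0$ at which the characteristic function $\hat f$ does not vanish, and let $A=\exp\{i\xi(y-x^\top Ev)\}$. For a unit vector $u$,
\[
E(A\mid v)=\hat g_n(\xi)e^{-\xi^2\|w\|^2/2},\qquad
E(A\,u^\top x\mid v)=i\xi\,\hat g_n(\xi)\,u^\top w\,e^{-\xi^2\|w\|^2/2}.
\]
Both $\|w\|^2$ and $u^\top w$ are affine functions of $\Phi$ with coefficient vectors of bounded norm. Their covariances with a function of $(x,y)$ of unit $L^2$ norm are therefore at most $C\sqrt\Delta$ in modulus. Hence
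\[
\bigl|\Cov(\|w\|^2,e^{-\xi^2\|w\|^2/2})\bigr|\le C\sqrt\Delta,\qquad
E\bigl[(u^\top w)^2e^{-\xi^2\|w\|^2/2}\bigr]\le C\sqrt\Delta .
\]
Since $\|w\|\le2R$, it follows that $\Var\|w\|^2\to0$ and $\|\Cov w\|_{\rm op}\to0$. For an independent copy $w'$, we get $E(w^\top w')^2\le R^2\|\Cov w\|_{\rm op}\to0$. Thus $\|w\|^2\pto t$ and $\|w-w'\|^2\pto2t$.

Let $\nu_x$ be the law of $x^\top w$ given $x$. For every real $z$,
\[
E\bigl|\hat\nu_x(z)-e^{-z^2t/2}\bigr|^2
=Ee^{-z^2\|w-w'\|^2/2}-2e^{-z^2t/2}Ee^{-z^2\|w\|^2/2}+e^{-z^2t}\to0 .
\]
So $\nu_x\to N(0,t)$ weakly in probability, and $\|g_n*\nu_x-f*\varphi_t\|_{L^1}\pto0$. Now
\[
\imath_1=\log g_n(\epsilon)-\log(g_n*\nu_x)(x^\top w+\epsilon).
\]
In each term a density is evaluated at a draw from that same density. By the $L^1$ convergence, replacing the two densities by $f$ and $f*\varphi_t$ changes $\imath_1$ by $o_p(1)$. Hence $\imath_1$ converges in law to $\log f(\epsilon_1)-\log(f*\varphi_t)(\sqrt tZ+\epsilon_1)$, whose mean is $H(t)$. Lemma \ref{Lem:dens} gives uniform integrability, and \eqref{Eq:onerow} follows.

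Apply \eqref{Eq:onerow} conditionally on $\cF_k$, take expectations and sum over $k$. The terms $\Delta$ are the squared increments of a bounded martingale, so they sum to at most $R^2+R^4$. The terms $e$ sum to the stated divergence by the chain rule.
\end{proof}

\subsection{Lemmas \ref{Lem:orbit} and \ref{Lem:info}: The total information}
\begin{lemma}\label{Lem:orbit}
Let $v$ be uniform on an orbit of a group of permutations, with $\|v\|\le R$. Given $v$, let the rows be i.i.d.\ with law $P_v$. Put $W_s=s\sqrt n\,v+\mathsf B_s$, where $\mathsf B$ is an independent Brownian motion in $\mathbb R^p$. Uniformly over such orbits and over $1\le K\le2n$, with $\alpha=K/n$,
\[
n^{-1}I(v;D_K)=\min_{0<s\le J}\bigl\{n^{-1}I(v;W_{\alpha s})+\alpha H^*(s)\bigr\}+o(1).
\]
\end{lemma}
\begin{proof}
Let $\cF_{k,s}$ be generated by $D_k$ and $(W_u)_{u\le s}$. Put
\[
\tau_{k,s}=\operatorname{tr}\Cov(v\mid\cF_{k,s}),\qquad t(k,s)=E\tau_{k,s},\qquad N(k,s)=n^{-1}I(v;\cF_{k,s}).
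\]
Then $t(k,s)\in[0,R^2]$ is nonincreasing in $s$, and $\partial_sN=t/2$ \citep{gsv05}. Let $\bar s=1+2J$.

We first show that $\tau_{k,s}$ concentrates. With $\mu$ the law of $v$, the logarithm of the ratio of the posterior mass of $v$ to its prior mass is
\[
\imath_{k,s}=-\log\int e^{\sqrt n\,\mathsf B_s^\top(v'-v)-ns\|v'-v\|^2/2}
\prod_{i\le k}\frac{g_n(Y_i-X_i^\top v')}{g_n(Y_i-X_i^\top v)}\,\mu(dv').
\]
Given $v$ and $\mathsf B_s$, its variance is at most $Cn$ by Lemma \ref{Lem:dens}. It is $2R\sqrt n$-Lipschitz in $\mathsf B_s$. By symmetry, its conditional law given $v$ does not depend on $v$. The Gaussian Poincar\'e inequality now gives $\Var\imath_{k,s}\le Cn$ for $s\le\bar s+1$.

Let $h=n^{-1/4}$. The conditional expectation $E(\imath_{k,s+h}-\imath_{k,s}\mid\cF_{k,s})$ is the information in a Gaussian channel whose input law is the current posterior. It is therefore at most $nh\tau_{k,s}/2$. Its mean is at least $nh\,t(k,s+h)/2$, and its standard deviation is at most $C\sqrt n$. Hence
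\[
\tfrac12E|\tau_{k,s}-t(k,s)|=E\{t(k,s)-\tau_{k,s}\}_+\le t(k,s)-t(k,s+h)+Cn^{-1/4}.
\]
The integral of the right side over $[0,\bar s]$ is $O(n^{-1/4})$. Define $\cE$ by
\[
n\{N(k+1,s)-N(k,s)\}=H(t(k,s))+\cE(k,s).
\]
Apply Lemma \ref{Lem:row} with $S=(W_u)_{u\le s}$, for which the divergence term is zero. Since $H$ is Lipschitz, we obtain
\begin{equation}\label{Eq:rem}
\frac1n\sum_{k<2n}\int_0^{\bar s}|\cE(k,s)|\,ds\to0,
\end{equation}
uniformly over orbits.

Fix $0<\eta\le1$ and $z\in[0,\eta]$. For speeds $r_k\in(0,J]$, set $s_K=z$ and $s_k=s_{k+1}+r_k/n$. Then
\begin{equation}\label{Eq:step}
n\{N(k+1,s_{k+1})-N(k,s_k)\}=H(t(k,s_{k+1}))-\frac n2\int_{s_{k+1}}^{s_k}t(k,u)\,du+\cE(k,s_{k+1}).
\end{equation}

For the upper bound take all $r_k=s$. The right side of \eqref{Eq:step} is at most
\[
H^*(s)+\tfrac J2\{t(k,s_{k+1})-t(k,s_{k+1}+s/n)\}+|\cE(k,s_{k+1})|.
\]
The integral of the middle term over $z$ is $O(1/n)$. Sum over $k$, average over $z\in[0,\eta]$, and use \eqref{Eq:rem}. This gives, uniformly in $s$,
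\[
N(K,0)\le N(0,\alpha s)+\alpha H^*(s)+\eta R^2/2+o(1).
\]

For the lower bound take $r_k=2H'(t(k,s_{k+1}))$. The right side of \eqref{Eq:step} is then at least $H^*(r_k)-|\cE(k,s_{k+1})|$. Let $\bar r$ be the average speed. Convexity of $H^*$ gives
\[
N(K,0)+\eta R^2/2\ge N(K,z)\ge N(0,\alpha\bar r)+\alpha H^*(\bar r)-\frac1n\sum_{k<K}|\cE(k,s_{k+1})|.
\]
Each $r_k$ is nondecreasing in $s_{k+1}$. Consequently each map $z\mapsto s_k$ is increasing and does not shrink distances, so
\[
\int_0^\eta|\cE(k,s_{k+1})|\,dz\le\int_0^{\bar s}|\cE(k,u)|\,du.
\]
Bound $N(0,\alpha\bar r)+\alpha H^*(\bar r)$ below by its minimum over $\bar r$. Then average over $z$, use \eqref{Eq:rem}, and let $\eta\to0$.
\end{proof}

\begin{lemma}\label{Lem:info}
Fix $\psi=\psi_l$, $0<\alpha\le2$ and $0\le\delta<1$. Under any near-model, with $\psi$-bits $\zeta_j$,
\[
\frac1nI(v;D_{\lfloor\alpha n\rfloor}\mid\zeta_1,\dots,\zeta_{\lfloor\delta p\rfloor})\to
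\cI(\alpha,\delta):=\min_{0<s\le J}\bigl\{\kappa I_\Pi(\alpha s)-\kappa\delta I(\zeta;V_{\alpha s})+\alpha H^*(s)\bigr\}.
\]
At $(\alpha,\delta)=(1,0)$, with the derivative in $\delta$ taken from the right,
\begin{equation}\label{Eq:deriv}
\partial_\alpha\cI=H(\tau),\qquad\partial_\delta\cI=-\kappa I(\zeta;V).
\end{equation}
\end{lemma}
\begin{proof}
Apply \eqref{Eq:compare} conditionally on the bits, with $\lambda\to0$ slowly, and use \eqref{Eq:KL}. At a cost of $o(n)$, we may then suppose that the rows are exactly i.i.d.\ with law $P_v$.

Divide the coordinates into three blocks: those with bit $0$, those with bit $1$, and those with no bit. For $\delta=0$ there is only the last block. Let $p_a$ be the size of block $a$, and let $G_a$ be the empirical law of its $b_j$. By \eqref{Eq:types}, conditioning on the $G_a$ changes the information by $o(n)$. After this conditioning, $v$ is uniform on an orbit of the permutations within blocks. So Lemma \ref{Lem:orbit} applies.

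Compare the uniform law on this orbit with the product of its marginals. A sample of size $p_a$ from $G_a$ has empirical law exactly $G_a$ with probability at least $(p+1)^{-M_n}$. The divergence between the two laws is therefore at most $3M_n\log(p+1)$. By data processing, the same bound holds for the divergence between the law of $W_s$ and the product of its marginals. For the orbit we thus have
\[
I(v;W_s)=\sum_ap_aI_{G_a}(s)+o(n).
\]

By (N1) and (N2), the $G_a$ converge in probability to the conditional laws of $B$ given $\zeta=0$ and $\zeta=1$, and to $\Pi$. The proportions $p_a/p$ converge to $\delta P(\zeta=0)$, $\delta P(\zeta=1)$ and $1-\delta$. The second moments of the $G_a$ are bounded with probability tending to one.

The map $G\mapsto I_G(s)$ is weakly continuous on sets with bounded second moments. To see this, note that the densities $k$ of $\sqrt sB+Z$, with $B\sim G$, converge pointwise and satisfy $0\le-k(x)\log k(x)\le|x|k(x)+e^{-|x|}$. Their entropies therefore converge. Monotonicity in $s$ makes the convergence uniform on $[0,2J]$.

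Since $I(B;V_s\mid\zeta)=I_\Pi(s)-I(\zeta;V_s)$, bounded convergence gives the stated limit. By (M4), the minimizers in $\cI(\alpha,\delta)$ tend to $\gamma$ as $(\alpha,\delta)\to(1,0)$. The envelope theorem and \eqref{Eq:dual} give \eqref{Eq:deriv}.
\end{proof}

\subsection{Lemma \ref{Lem:stable}: Stability of the posterior}
For a law of $(v,D)$, put $\bar v=E(v\mid D)$, and let $\pi_j$ be the law of $b_j$ given $D$. A superscript $S$ indicates conditioning on $(D,S)$.

\begin{lemma}\label{Lem:stable}
Suppose that the law of $(v,D)$ is within $o(1)$ of a near-model in total variation.
\begin{itemize}
\item[(i)] If $S$ is any discrete variable on the same probability space with $\Ent(S)=o(n)$, then $E\|\bar v^S-\bar v\|^2\to0$ and $p^{-1}\sum_jE\,d(\pi_j^S,\pi_j)\to0$.
\item[(ii)] $\|v-\bar v\|^2\pto\tau$.
\item[(iii)] The empirical distribution of $(b_j,\sqrt n\bar v_j,\pi_j)$ converges weakly in probability to the law of $(B,\hat B(V),\Pi_V)$.
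\end{itemize}
\end{lemma}
\begin{proof}
If two laws of $(v,D,S)$ are within $\eta$ in total variation, their conditional laws of $v$ are within $2\eta$ on average. Since $\|v\|\le R$, we may assume that the law is itself a near-model.

\emph{Step 1: the mean.} Let $\tau_k^S=\operatorname{tr}\Cov(v\mid S,D_k)$. Conditioning on $S$ changes $I(v;D_k)$, and the divergence in \eqref{Eq:KL}, by at most $\Ent(S)$. Lemmas \ref{Lem:row} and \ref{Lem:info} therefore give
\[
\frac1n\sum_{k<\alpha n}EH(\tau_k^S)\to\cI(\alpha,0).
\]
The sequence $\tau_k^S$ is a supermartingale, and $H$ is concave and increasing. So the summands are nonincreasing in $k$. Compare the term $k=n$ with the averages over $(1-\eta)n\le k<n$ and $n\le k<(1+\eta)n$. By \eqref{Eq:deriv},
\begin{equation}\label{Eq:EH}
EH(\tau_n^S)\to H(\tau).
\end{equation}

Take $S$ constant for the moment. Suppose that $\{\tau_n>\tau+\eta\}$ has probability bounded away from zero along a subsequence. This event is invariant and depends only on $D$. Conditioning on it gives a near-model with the same $\tau_n$, which contradicts \eqref{Eq:EH}. The same argument applies to $\{\tau_n<\tau-\eta\}$. Hence
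\[
E\|v-\bar v\|^2=E\tau_n\to\tau .
\]
For general $S$, Jensen's inequality and \eqref{Eq:EH} give $\liminf E\tau_n^S\ge\tau$. It follows that $E\|\bar v^S-\bar v\|^2=E\tau_n-E\tau_n^S\to0$.

\emph{Step 2: the marginals after revealing some bits.} Let $h_2$ be the binary entropy function. For $\psi=\psi_l$, put
\[
\Lambda_\psi(\pi)=h_2(1/3+\pi(\psi)),\qquad \lambda_\psi=E\Lambda_\psi(\Pi_V)=\Ent(\zeta\mid V).
\]
Let $m=\lfloor\delta p\rfloor$. The bits are exchangeable and their frequency converges, so $m^{-1}\Ent(\zeta_1,\dots,\zeta_m)\to\Ent(\zeta)$. Also,
\[
I(\zeta_1,\dots,\zeta_m;D)=I(v;D)-I(v;D\mid\zeta_1,\dots,\zeta_m).
\]
Lemma \ref{Lem:info} now gives
\begin{equation}\label{Eq:bits}
\lim_{\delta\to0}\lim_{n\to\infty}m^{-1}\Ent(\zeta_1,\dots,\zeta_m\mid D)=\lambda_\psi .
\end{equation}
For any block of $m$ coordinates, the sum over the block of $\Ent(\zeta_j\mid D,S)$ is at least $\Ent(\zeta_1,\dots,\zeta_m\mid D)-\Ent(S)$. Split the coordinates into such blocks and let $\delta\to0$. For every $S$ as in (i), we get
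\begin{equation}\label{Eq:lowerbits}
\liminf_n\frac1p\sum_jE\Lambda_\psi(\pi_j^S)\ge\lambda_\psi .
\end{equation}

Choose $\delta_n\to0$ so slowly that, for every $l$, the expression in \eqref{Eq:bits} tends to $\lambda_{\psi_l}$ along $m_n=\lfloor\delta_np\rfloor$. Let $S_*$ consist of the $\psi_l$-bits of the last $m_n$ coordinates, for all $l\le\delta_n^{-1/2}$. Then $\Ent(S_*)=o(n)$. For fixed $l$ and large $n$, exchangeability and the chain rule give
\[
E\Lambda_{\psi_l}(\pi_1^{S_*})=\Ent(\zeta_1\mid D,S_*)\le m_n^{-1}\Ent(\zeta_1,\dots,\zeta_{m_n}\mid D)\to\lambda_{\psi_l}.
\]
The first $p-m_n$ coordinates play symmetric roles, so \eqref{Eq:lowerbits} supplies the matching lower bound.

The random measures $\pi_1^{S_*}$ are tight, because $Eb_1^2\le R^2n/p$. By density of the $\psi_l$, any limit in distribution $\pi$ satisfies
\[
Eh_2(1/3+z\pi(\psi))=Eh_2(1/3+z\Pi_V(\psi))
\]
for every continuous $\psi$ vanishing at infinity and all small $z$. No derivative of $h_2$ vanishes at $1/3$. Indeed, $h_2'(1/3)=\log2$, and
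\[
h_2^{(k)}(x)=-(k-2)!\{(-1)^kx^{1-k}+(1-x)^{1-k}\}\qquad(k\ge2).
\]
Expanding in $z$ shows that the bounded variables $\pi(\psi)$ and $\Pi_V(\psi)$ have the same moments. As $\psi$ is arbitrary, $\pi$ and $\Pi_V$ have the same law. Using the bound on $Eb_1^2$ once more, we obtain
\begin{equation}\label{Eq:pinned}
(\sqrt n\bar v_1^{S_*},\pi_1^{S_*})\to(\hat B(V),\Pi_V)\quad\text{in distribution}.
\end{equation}

\emph{Step 3: removing the revealed bits.} By Step 1 and symmetry, $nE(\bar v_1^{S_*}-\bar v_1)^2\to0$. Suppose that $\Pi$ is not a point mass. Then $\hat B'(y)=\gamma\Var(B\mid V=y)>0$. Hence $\Pi_y(\psi)=\Gamma(\hat B(y))$ for a bounded function $\Gamma$ that is continuous on the open range of $\hat B$. Set $\Gamma=0$ off that range. If $\Pi$ is a point mass, take $\Gamma$ constant.

In either case \eqref{Eq:pinned} gives $\pi_1^{S_*}(\psi)-\Gamma(\sqrt n\bar v_1)\to0$ in $L^1$. The second term depends only on $D$. Taking conditional expectations given $D$ shows that $\pi_1(\psi)-\pi_1^{S_*}(\psi)\to0$ in $L^1$. Since $b_1$ has conditional law $\pi_1$,
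\begin{equation}\label{Eq:unpinned}
(b_1,\sqrt n\bar v_1,\pi_1)\to(B,\hat B(V),\Pi_V)\quad\text{in distribution}.
\end{equation}
In particular $E\Lambda_\psi(\pi_1)\to\lambda_\psi$. Because $h_2''\le-4$, for any $S$ as in (i),
\[
\frac2p\sum_jE\{\pi_j^S(\psi)-\pi_j(\psi)\}^2\le E\Lambda_\psi(\pi_1)-\frac1p\sum_jE\Lambda_\psi(\pi_j^S).
\]
The right side tends to zero by \eqref{Eq:lowerbits}. This completes the proof of (i).

\emph{Step 4: concentration.} Let $A$ be an invariant event for $(v,D)$ whose probability is bounded away from zero along a subsequence, and put $S=\mathbf 1_A$. The law conditioned on $A$ is a near-model. Its posterior mean and marginals are the values of $\bar v^S$ and $\pi_j^S$ on $A$. Apply Step 1 and \eqref{Eq:unpinned} to this near-model, and then use (i). For bounded Lipschitz $F$, we get
\[
E\bigl(\|v-\bar v\|^2\mid A\bigr)\to\tau,\qquad
E\Bigl(\frac1p\sum_jF(b_j,\sqrt n\bar v_j,\pi_j)\Bigm| A\Bigr)\to EF(B,\hat B(V),\Pi_V).
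\]
So $A$ cannot be the event that one of these two variables exceeds its limit by $\eta$, or the event that it falls short by $\eta$. This proves (ii) and (iii).
\end{proof}

\subsection{Lemma \ref{Lem:near}: Posteriors give near-models}
Our conclusions do not involve the limit of $\|\beta^0\|$. By passing to subsequences we may therefore assume that $\|\beta^0\|^2\to\rho$.

Let $\bar P$ be the law of $D$ when $\beta^0$ is permuted at random. It has density $m_0$ with respect to the product of the law of $X$ and Lebesgue measure. Let $Q^q$ be the law of $(\beta,\theta,D)$ obtained by drawing $D$ from $\bar P$, and then $(\beta,\theta)$ from the posterior under $q$. For $q=q^0$ we write $Q^0$. This is the joint law of the permuted truth and its data. An invariant event has the same probability under $Q^0$ as under model \eqref{Eq:model}. In particular, (P2) holds under $\bar P$.

If $\|\beta\|\le R$, let $v\in\cV$ be obtained by rounding each coordinate of $\beta$ towards zero. Then $\|\beta-v\|^2\le pn^{-3/2}$. If $\|\beta\|>R$, let $v=0$.

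\begin{lemma}\label{Lem:near}
Under the assumptions of Theorem \ref{Thm:main}, $R$ and $g_n$ can be chosen so that the following hold.
\begin{itemize}
\item[(i)] The posterior expectation of $\|\beta\|^2\mathbf 1\{\|\beta\|>R\}$ tends to zero in probability.
\item[(ii)] Under each of $Q^q$ and $Q^0$, the law of $(v,D)$ is within $o(1)$ of a near-model in total variation.
\end{itemize}
\end{lemma}
\begin{proof}
By (P2), there are $a_n\to0$ for which the invariant event
\[
A_n=\{m_q\ge e^{-na_n}m_0,\ \|X\|_{\rm op}\le(2+\sqrt\kappa)\sqrt n\}
\]
has $\bar P$-probability tending to one.

\emph{Tails.} Take $R\ge\sup_n\|\beta^0\|$. If $q$ depends on the data, it is enough to take $R\ge R_0$ as well. Suppose that $q$ is nonrandom. Choose $K$ so that the event $A_n'$, that at least half of the $|Y_i|$ are at most $K$, has $\bar P$-probability tending to one. Under any parameter $(\beta,\theta)$ with $\|\beta\|>K$, this event has probability at most $2^n(K/\|\beta\|)^{n/2}$. For $R\ge16K$,
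\[
E_{Q^q}\bigl[\|\beta\|^2;\ \|\beta\|>R,\ A_n\cap A_n'\bigr]\le e^{na_n}\sup_{r>R}r^22^n(K/r)^{n/2}\to0 .
\]
This proves (i).

\emph{Domination.} Fix $\theta_1\in\Theta$ and $\eta_n\to0$ with $n^{-1/4}\le\eta_n\le1$. Put
\[
\bar f_n(t)=\sup\{f_\theta(t+u)e^{-u^2/\eta_n}:\ u\in\mathbb R,\ \operatorname{dist}(\theta,\theta_1)\le\eta_n\},\qquad g_n=\bar f_n\Big/\int\bar f_n .
\]
Inequality \eqref{Eq:smooth} is preserved by translation, by multiplication by a constant and by suprema. So $g_n$ satisfies it. By (M3), $\bar f_n(t)\le C(1+|t|)^{-1-a}$ and $\bar f_n\to f_{\theta_1}$ pointwise. Hence $\int\bar f_n\to1$ and $g_n\to f_{\theta_1}$ in $L^1$.

On $A_n$, if $\|\beta\|\le R$ and $\operatorname{dist}(\theta,\theta_1)\le\eta_n$, then
\[
\prod_if_\theta(Y_i-X_i^\top\beta)\le e^{\|X(\beta-v)\|^2/\eta_n}\prod_i\bar f_n(Y_i-X_i^\top v)\le e^{o(n)}\prod_ig_n(Y_i-X_i^\top v).
\]
For each value of the data, $q$ gives the rounded vector $v$ mass at most $N_nq^*(v)$. With $P_v$ defined by this $g_n$, it follows that
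\begin{equation}\label{Eq:dom}
Q^q\bigl(v,dD;\ A_n,\ \|\beta\|\le R,\ \operatorname{dist}(\theta,\theta_1)\le\eta_n\bigr)\le e^{o(n)}q^*(v)P_v^n(dD).
\end{equation}

\emph{A test statistic.} Put $U=n^{-1/2}X^\top\tanh(Y)$, where $\tanh$ acts coordinatewise. Let $\Xi$ be the triple consisting of the empirical law of $Y$, the number $\|U\|^2/n$, and the empirical law of $U$.

Suppose that the data come from deterministic coefficients $\beta$ with $G_\beta\to\Pi_1$ and $\|\beta\|^2\to\rho_1$, and from i.i.d.\ errors whose density tends to $f_{\theta_1}$ in $L^1$. Write $\omega_1=(\Pi_1,\rho_1,\theta_1)$. Let $Y_*$ have density $f_{\theta_1}*\varphi_{\rho_1}$, and put $c_1=E\tanh'(Y_*)>0$ and $c_2=\{E\tanh^2(Y_*)\}^{1/2}$. We claim that
\begin{equation}\label{Eq:stat}
\Xi\to\Xi(\omega_1):=\bigl(\mathrm{Law}(Y_*),\ c_1^2\rho_1+\kappa c_2^2,\ \mathrm{Law}(c_1B_1+c_2Z)\bigr),
\end{equation}
where $B_1\sim\Pi_1$ is independent of $Z$, and that deviations of any fixed size have exponentially small probability.

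To prove this, write $\beta=\|\beta\|u$ with $u$ a unit vector, and put $z=Xu$. By Gaussian conditioning we may write
\[
U=n^{-1/2}(z^\top\tanh Y)\,u+n^{-1/2}\|\tanh Y\|\,(I-uu^\top)\xi,
\]
where $\xi\sim N(0,I_p)$ is independent of $(z,Y)$. Stein's identity and concentration of independent sub-Gaussian sums give $n^{-1}z^\top\tanh Y\to c_1\sqrt{\rho_1}$ and $n^{-1}\|\tanh Y\|^2\to c_2^2$, with exponentially small deviation probabilities. In the same sense,
\[
n^{-1/2}\|U-c_1\sqrt n\beta-c_2\xi\|\to0 .
\]
Claim \eqref{Eq:stat} now follows from Hoeffding's inequality and Gaussian and chi-squared tail bounds. Since it holds for every such sequence $\beta$, it is uniform over shrinking neighborhoods of $(\Pi_1,\rho_1)$.

The map $\omega_1\mapsto\Xi(\omega_1)$ is injective. Its first component determines $c_1$ and $c_2$, and its second then determines $\rho_1$. Gaussian deconvolution recovers $\Pi_1$ and $f_{\theta_1}$.

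\emph{Identification.} The variable $\omega=(G_v,\|v\|^2,\theta)$ takes values in a fixed compact metric space. We show that $\omega\to\omega^0=(\Pi,\rho,\theta^0)$ in $Q^q$-probability. Otherwise some subsequential limit of its law has a point $\omega_1\ne\omega^0$ in its support. For $\eta_n\to0$ slowly enough, the event
\[
F_n=A_n\cap\{\|\beta\|\le R,\ \operatorname{dist}(\omega,\omega_1)\le\eta_n\}
\]
then has probability at least $1/n$ along that subsequence.

Take disjoint neighborhoods $O_0$ of $\Xi(\omega^0)$ and $O_1$ of $\Xi(\omega_1)$. The event $\{\Xi\notin O_0\}$ has exponentially small probability by \eqref{Eq:stat}, because $D\sim\bar P$. The event $F_n\cap\{\Xi\notin O_1\}$ has exponentially small probability by \eqref{Eq:dom} and \eqref{Eq:stat}. These two events cover $F_n$, which is a contradiction.

Finally, take $\theta_1=\theta^0$, and let $\eta_n\to0$ so slowly that the event in \eqref{Eq:dom} has probability tending to one. Conditioning on it gives a law that satisfies (N1)--(N3). The same $R$ and $g_n$ work for $Q^0$, under which $\theta=\theta^0$.
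\end{proof}

\subsection{Proof of Proposition \ref{Prop:lower}}
Suppose that the claim fails. Along a subsequence there are then equivariant estimators for which the invariant event
\[
A=\{\|\tilde\beta-\beta\|^2\le\tau-\eta,\ \|X\|_{\rm op}\le(2+\sqrt\kappa)\sqrt n\}
\]
has $Q^0$-probability $e^{-o(n)}$. Here we used that the bound on $\|X\|_{\rm op}$ fails with exponentially small probability.

Apply \eqref{Eq:dom} with $q=q^0$ and $\theta_1=\theta^0$. Since $G_v$ is nonrandom under $Q^0$, the law of $(v,D)$ given $A$ is a near-model. By Lemma \ref{Lem:stable}(ii), its minimum mean squared error tends to $\tau$. But $\tilde\beta$ has mean squared error at most $\tau-\eta+o(1)$ under this law, a contradiction. \qed

\subsection{Proofs of Theorem \ref{Thm:main} and Corollary \ref{Cor}}
Draw $D$ from $\bar P$, and toss an independent fair coin $S$. Draw $\beta$ from the posterior under $q$ if $S=1$, and from the oracle posterior if $S=0$. The law of $(v,D)$ is the average of its laws under $Q^q$ and $Q^0$. By Lemma \ref{Lem:near}, it is within $o(1)$ of a near-model.

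Lemma \ref{Lem:stable}(i) says that learning $S$ asymptotically changes neither the conditional mean nor the marginals. So the two posteriors have asymptotically the same mean and marginals for $v$. From now on let $\bar v$ and $\pi_j$ refer to $Q^0$. Rounding moves each $\sqrt n\beta_j$ by at most $n^{-1/4}$, and Lemma \ref{Lem:near}(i) controls the tails. Thus
\begin{equation}\label{Eq:merge}
\|\hat\beta-\bar v\|\pto0,\qquad\frac1p\sum_jd(\hat\pi_j,\pi_j)\pto0 .
\end{equation}

Statements (a), (b) and (d) concern invariant quantities, so it suffices to prove them under $Q^0$, with the permuted truth $\beta$ in place of $\beta^0$. The first assertion of (a), and part (b), follow from \eqref{Eq:merge} and Lemma \ref{Lem:stable}(ii)--(iii) for $Q^0$. The second assertion of (a) follows from Lemma \ref{Lem:stable}(ii) for $Q^q$ and Lemma \ref{Lem:near}(i).

For (d), let $u$ be the unit vector in the direction of $\tilde\beta-\hat\beta$, with $u=0$ if the two coincide. Now let $S$ be the sign of $u^\top(v-\bar v)$. Since $u$ is a function of $D$, Lemma \ref{Lem:stable}(i) gives
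\[
E|u^\top(v-\bar v)|=E\bigl[S\,u^\top(\bar v^S-\bar v)\bigr]\to0 .
\]
Hence $u^\top(\beta-\hat\beta)\pto0$. Expanding $\|(\tilde\beta-\hat\beta)-(\beta-\hat\beta)\|^2$ proves (d).

For (c), return to the fixed vector $\beta^0$, and put $b_k^0=\sqrt n\beta_k^0$. Let $\beta'$ be $\beta^0$ with coordinates $j$ and $k$ exchanged. By equivariance, the law of $(\sqrt n\hat\beta_k,\hat\pi_k)$ under $\beta^0$ is the law of $(\sqrt n\hat\beta_j,\hat\pi_j)$ under $\beta'$. We have
\[
\int\bigl\{\sqrt{f(t-u)}-\sqrt{f(t)}\bigr\}^2dt\le Ju^2/4,\qquad n\|\beta'-\beta^0\|^2=2(b_j^0-b_k^0)^2 .
\]
By subadditivity of the squared Hellinger distance, the laws for coordinates $j$ and $k$ are within $\sqrt{J/2}\,|b_j^0-b_k^0|$ in total variation.

Let $F$ be bounded and continuous. Let $w\ge0$ be continuous and supported in $[b-\eta,b+\eta]$, with $w(b)>0$. Then $Ew(B)>0$, and (b) gives
\[
\frac{\sum_kw(b_k^0)\,EF(\sqrt n\hat\beta_k,\hat\pi_k)}{\sum_kw(b_k^0)}\to\frac{E[w(B)F(\hat B(V),\Pi_V)]}{Ew(B)} .
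\]
The left side differs from $EF(\sqrt n\hat\beta_j,\hat\pi_j)$ by $O(\eta)+o(1)$. The right side differs by $O(\eta)$ from the expectation of $F$ under the limit law in (c). Letting $\eta\to0$ proves (c).

For the corollary, note that $\gamma\le J<\infty$, so $\tau=0$ exactly when $\Pi$ is a point mass. If $\Pi$ has no atoms, then neither does $\Pi_V$, and $\Pi_V((-\infty,B])$ is uniform on $(0,1)$. The maps $(b,\pi)\mapsto\pi((-\infty,b])$ and $(b,\pi)\mapsto\pi((-\infty,b))$ are continuous at every atomless $\pi$. The coverage statement therefore follows from (b). \qed

\subsection{Proof of Proposition \ref{Prop:ex}}
Assumption (P1) is immediate in each case. Since $m_q/m_0$ is invariant, we may verify (P2) under $\bar P$.

(a) Fix $0<\eta\le1$. Let $O$ be the set where $\min_\sigma\|\beta-\sigma\beta^0\|\le\eta$ and $\KL(f\|f_\theta)\le\eta$. Let $q_O$ be $q$ conditioned on $O$. By \eqref{Eq:smooth},
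\[
\KL(f\|f_\theta(\cdot-u))+\KL(f\|f_\theta(\cdot+u))\le2\KL(f\|f_\theta)+L(|u|+u^2).
\]
Average over a centered normal $u$ with variance at most $\eta^2$. For $(\beta,\theta)\in O$, this shows that the divergence from the model at the nearest permutation of $\beta^0$ to the model at $(\beta,\theta)$ is at most $(1+L)\eta n$. By joint convexity of $\KL$ and exchangeability of $q_O$,
\[
E_{\bar P}\log(m_0/m_{q_O})\le(1+L)\eta n .
\]
The negative part of a log likelihood ratio has expectation at most one, and $m_q\ge q(O)m_{q_O}$. Hence
\[
E_{\bar P}\{\log(m_0/m_q)\}_+\le(1+L)\eta n+1-\log q(O)=(1+L)\eta n+o(n).
\]
As $\eta$ is arbitrary, Markov's inequality gives (P2).

(b) Partition the line into intervals of length $\eta$. The numbers $\sqrt n\beta_j^0$ occupy $K=O(\sqrt n)$ of them. Let $p_l$ be the counts in the occupied intervals, let $a_l$ be their base masses, and let $a_0$ be the total base mass. The prior probability that the $\sqrt n\beta_j$ have exactly these counts is
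\[
\frac{p!\,\Gamma(a_0)}{\Gamma(a_0+p)}\prod_{l=1}^K\frac{\Gamma(a_l+p_l)}{\Gamma(a_l)\,p_l!}\ \ge\ p^{-C}\prod_{l=1}^K\frac{a_l}{p_l}.
\]
Pick one value $t_l=\sqrt n\beta_j^0$ in each occupied interval. Then $-\log a_l\le C_\eta(1+|t_l|)$, and $\sum_l|t_l|\le\sqrt{Kn}\,\|\beta^0\|=O(n^{3/4})$. The probability is therefore $e^{-o(n)}$. On this event $\min_\sigma\|\beta-\sigma\beta^0\|\le\eta\sqrt{p/n}$, so \eqref{Eq:mass} holds and (a) applies.

(c) Let $\mathcal S$ be a nonempty set of $O(\phi)$ coordinates outside which $\beta^0$ has norm $o(1)$. The prior probability that exactly these coordinates come from the first component is $\exp\{-O(\phi\log(p/\phi))\}=e^{-o(n)}$. Given this, the other coordinates have total norm $o_p(1)$. Each $\beta_j$ with $j\in\mathcal S$ lies within $\eta|\mathcal S|^{-1/2}$ of $\beta_j^0$ with probability at least $c_\eta\exp\{-(\beta_j^0)^2/\delta_1^2\}$. The product of these probabilities is $e^{-O(\phi)}$. Again \eqref{Eq:mass} holds.

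(d) Let $q'$ be the nonrandom prior under which $\theta=\theta^0$ and the $\sqrt n\beta_j$ are i.i.d.\ with law $\Pi$. On $[-M,M]$, weak convergence implies convergence in the quadratic Wasserstein distance. Hence $\min_\sigma\|\beta-\sigma\beta^0\|\to0$ in $q'$-probability, and $q'$ satisfies (P2) by (a). By maximality, $m_q\ge m_{q'}$. \qed

\end{document}
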